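\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\holim}{holim}
\DeclareMathOperator{\hocolim}{hocolim}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\Solv}{\textsc{Solv}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Complexity Trichotomy for Set Consensus\\ under Monotone Validity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the solvability of $k$-set consensus depends on the validity condition.
We allow every condition, on finite sets of values, that maps the set of initial values monotonically to a set of permitted decisions.
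For each fixed $n$ and $k$, we determine how hard it is to tell whether $n$ deterministic processes can solve the resulting problem in rooted dynamic networks.
The question can be answered in polynomial time if $k=1$ or $n\leq 2k-2$.
It is NP-complete if $k=2$ and $n\geq 3$, where the solvable conditions are exactly those implied by range validity on a labeled tree.
It is undecidable if $k\geq 3$ and $n\geq 2k-1$, hence already for 3-set consensus among five processes.
Both hardness results hold for conditions that lie between classical validity and unanimity.
Every solvable instance is solved by the amortized midpoint algorithm followed by a local decision rule, but in the undecidable case no computable function of the instance bounds the number of rounds needed.
With $t+1$ in place of $n$, the trichotomy also holds for asynchronous systems with $t$ crashes, in shared memory and in message passing with a correct majority.
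\end{abstract}

\section{Introduction}

The subject of this paper is {\em $k$-set consensus}~\cite{Cha93}, in which every process starts with a value and at most $k$ different values may be decided.
A {\em validity condition} ties the decisions to the initial values.
The classical condition requires each decision to be an initial value, and makes the problem unsolvable in asynchronous systems with $k$ crashes~\cite{BG93,HS99,SZ00}.

Charron-Bost, F\"ugger, and Nowak~\cite{CBFN} showed that this impossibility is sensitive to the choice of the condition.
Once quantized, their amortized midpoint algorithm solves 2-set consensus in all rooted dynamic networks if decisions only have to lie between the smallest and the largest initial value.
Their paper ends by stressing how much solvability depends on validity.
This raises a general question: {\em which validity conditions make $k$-set consensus solvable?}

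We consider all conditions on finite sets of values that depend only on the set of initial values, and depend on it monotonically.
For deterministic algorithms in rooted dynamic networks with $n$ processes, our contributions are the following.
\begin{enumerate}
\item For $k=2$ and $n\geq3$, we show that the algorithm of~\cite{CBFN} illustrates the only way to succeed.
The problem is solvable if and only if the values can be placed on a labeled tree so that all labels found between initial values are valid.
Recognizing such conditions is NP-complete.

\item For $k\geq3$ and $n\leq 2k-2$, we show that solvability is equivalent to the surjectivity of one explicit homomorphism from a stable homotopy group to~$\IZ$.
For fixed $n$ and $k$, this can be tested in polynomial time.

\item For $k\geq3$ and $n\geq 2k-1$, we show that solvability is undecidable.
From any Diophantine equation we construct a validity condition under which $k$-set consensus is solvable if and only if the equation has an integer solution.
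\end{enumerate}

The remaining cases are elementary, so this settles every pair $(n,k)$.
In particular, one additional process turns a polynomial-time question into an undecidable one.
The unsolvable instances in the third item are all solvable by $2k-2$ processes.
Their impossibility is thus invisible to the usual argument, which applies Sperner's lemma to $k+1$ processes.
By a known characterization of asynchronous computability, all these results carry over to crash-prone systems.

De Prisco, Malkhi, and Reiter~\cite{PMR01} studied $k$-set consensus under six particular validity conditions.
Civit et al.~\cite{CGGKV23} characterized all solvable validity conditions for Byzantine consensus, that is, for $k=1$.
Albouy et al.~\cite{AFGNW26} decide solvability for tasks specified by their output sets alone.
Nowak and Rybicki~\cite{NR19} gave approximate agreement algorithms on trees and chordal graphs, and recent work~\cite{AR26,RV26} characterizes approximate agreement on simplicial complexes by connectivity.
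We are not aware of an earlier classification of all validity conditions for any $k\geq2$.

Solvability of {\em general} tasks is undecidable for three processes~\cite{GK99,HR97}.
Those proofs hide a word problem in the fundamental group of the output complex.
Set consensus leaves no room for this: its output complexes are skeleta of simplices, which are graphs for $k=2$ and simply connected for $k\geq 3$.

Our methods are closest to those of \v{C}adek, Kr\v{c}\'al, Matou\v{s}ek, Vok\v{r}\'{\i}nek, and Wagner.
They showed that extendability of continuous maps is decidable in polynomial time in the stable range of dimensions~\cite{CKMVW-poly}, and undecidable just beyond it~\cite{CKMVW-undec}.
We use their algorithm, and we borrow their idea of representing unknowns by degrees of maps between spheres.
Neither of their theorems applies directly.
A validity condition prescribes a different target for each set of initial values, which is more general than an extension problem.
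On the other hand, every combination of initial values is allowed, so one cannot prescribe a homotopically nontrivial map on a subcomplex of lower dimension, as their reduction does.
Filakovsk\'y and Vok\v{r}\'{\i}nek~\cite{FV23} compute homotopy classes of maps between diagrams of spaces in the stable range; we instead use duality to reduce our problem to a single extension problem.
That stable homotopy gives a complete obstruction to sections in this range is a known principle, see Klein and Williams~\cite{KW07}.

Section~\ref{sec:model} defines the model and states the main theorem.
Section~\ref{sec:maps} translates algorithms into continuous maps.
Sections~\ref{sec:two}, \ref{sec:few}, and~\ref{sec:undec} treat the three cases in turn.
Section~\ref{sec:cons} completes the proof and draws consequences for decision times and asynchronous systems.

\section{Set consensus and validity conditions}\label{sec:model}

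We use the round-based model of~\cite{CS09,CBFN}.
There are $n$ processes $1,\dots,n$.
The communications of a round form a directed graph with a self-loop at each node, and each process updates its state deterministically from the messages of its incoming neighbors.
A graph is {\em rooted} if some node has a path to all nodes.
In the {\em rooted model}, every sequence of rooted graphs may occur.
Our impossibility results allow identifiers and messages of any size.
Our algorithms are anonymous, but know~$n$.

The {\em amortized midpoint algorithm} groups the rounds into {\em macro-rounds} of $n-1$ rounds.
During a macro-round, processes relay the smallest and the largest value they have seen.
At its end, each process adopts the midpoint of the two.

\begin{thm}[\cite{CBFN}]\label{thm:mid}
In the rooted model, with initial values in $[0,1]$, the values of any two processes differ by at most $2^{-\ell}$ after $\ell$ macro-rounds of the amortized midpoint algorithm.
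\end{thm}

\subsection{Validity conditions}

Let $V$ and $W$ be finite nonempty sets of initial values and decision values.
A {\em validity condition} is a map $\val$ from the nonempty subsets of $V$ to the nonempty subsets of $W$ such that $\sigma\subseteq\sigma'$ implies $\val(\sigma)\subseteq\val(\sigma')$.
An algorithm {\em solves $k$-set consensus under} $\val$ if every execution, from any assignment of initial values in~$V$, has the following properties.
\begin{description}
\item{\em Agreement.} At most $k$ different values are decided.
\item{\em Validity.} Every decision lies in $\val(I)$, where $I$ is the set of initial values.
\item{\em Termination.} Every process decides.
\end{description}

Classical validity is $\val(\sigma)=\sigma$.
Range validity, on an ordered set, is $\val(\sigma)=[\min\sigma,\max\sigma]$.
Unanimity is $\val(\{v\})=\{v\}$ and $\val(\sigma)=V$ for $|\sigma|\geq2$.
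We call a condition {\em intermediate} if $W=V$, $\sigma\subseteq\val(\sigma)$ for all~$\sigma$, and $\val(\{v\})=\{v\}$ for all~$v$.
These are the conditions between classical validity and unanimity.

\subsection{The trichotomy}

For fixed $n$ and $k$, let $\Solv(n,k)$ be the following decision problem.
The input consists of $V$, $W$, and the table of $\val$ on the sets of at most $n$ values.
The question is whether $n$ processes can solve $k$-set consensus under $\val$ in the rooted model.

\begin{thm}\label{thm:main}
Fix $n,k\geq1$. The problem $\Solv(n,k)$ is
\begin{enumerate}
\item decidable in polynomial time if $k=1$ or $n\leq 2k-2$;
\item NP-complete if $k=2$ and $n\geq3$;
\item undecidable if $k\geq3$ and $n\geq 2k-1$.
\end{enumerate}
The last two statements remain true when the input is restricted to intermediate conditions.
\end{thm}

\section{Amortized midpoints and continuous maps}\label{sec:maps}

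For a finite nonempty set $S$, let $\Delta_j(S)$ be the set of probability vectors on $S$ with at most $j$ nonzero coordinates.
This is the $(j-1)$-skeleton of the simplex with vertex set~$S$, so it is $(j-2)$-connected.
We identify simplices with their vertex sets.
A {\em solution map} is a continuous map
$$ f:\Delta_n(V)\to\Delta_k(W) \quad\text{with}\quad \supp f(x)\subseteq\val(\supp x)\ \text{ for all } x \, .$$
Equivalently, $f$ sends each simplex $\sigma$ into $\Delta_k(\val(\sigma))$.

The next proposition is the counterpart, for the rooted model, of the known characterization of wait-free colorless tasks~\cite{HKR13}.
We include the proof because it shows that one algorithm handles all solvable instances.
In Algorithm~\ref{algo}, we take $V=\{1,\dots,|V|\}$ and write $v_p$ for the initial value of process~$p$.

\begin{algorithm}[h]
\small
\begin{algorithmic}[1]
\STATE for $i=0,\dots,|V|$, set $z_p^i\gets1$ if $v_p\leq i$, and $z_p^i\gets0$ otherwise
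\STATE run $\ell$ macro-rounds of the amortized midpoint algorithm on all variables $z_p^i$ in parallel
\STATE $x_p\gets\big(z_p^i-z_p^{i-1}\big)_{i\in V}$
\STATE decide the first value $w\in W$ for which the coordinate $f(x_p)_w$ is maximal
\end{algorithmic}
\caption{Set consensus from a solution map $f$}
\label{algo}
\end{algorithm}

\begin{prop}\label{prop:maps}
In the rooted model, $n$ processes can solve $k$-set consensus under $\val$ if and only if there is a solution map.
In that case, Algorithm~\ref{algo} solves the problem for a suitable~$\ell$, and there is a solution map that is simplicial on a subdivision of $\Delta_n(V)$.
\end{prop}

\begin{proof}
Let $f$ be a solution map.
By uniform continuity, there is an $\ell$ such that
\begin{equation}\label{eq:ell}
\|x-x'\|_\infty\leq2^{1-\ell}\quad\Longrightarrow\quad\|f(x)-f(x')\|_\infty<1/k \, .
\end{equation}
The midpoint rule is monotone in the received values, so $0=z_p^0\leq z_p^1\leq\dots\leq z_p^{|V|}=1$ at all times.
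If $i$ is not an initial value, then instances $i-1$ and $i$ are identical.
Hence $x_p$ is a probability vector supported on the initial values, and Validity follows.
By Theorem~\ref{thm:mid}, $\|x_p-x_1\|_\infty\leq2^{1-\ell}$.
The decision $w$ of $p$ satisfies $f(x_p)_w\geq1/k$, so $f(x_1)_w>0$ by~\eqref{eq:ell}.
All decisions thus lie in $\supp f(x_1)$, which has at most $k$ elements.
The vectors $x_p$ range over a finite grid, so the decision rule is a finite table.

Conversely, consider an algorithm that solves the problem.
By K\"onig's lemma, all processes decide within some number $R$ of rounds.
An ordered partition of the processes defines a rooted graph, with an edge from $p$ to $q$ whenever the block of $p$ does not come after that of~$q$.
These are the immediate snapshot graphs.

In the barycentric subdivision of $\Delta_n(V)$, assign to the barycenter of $\sigma$ the process $|\sigma|$ and the initial value $\min\sigma$.
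A simplex of this subdivision then assigns initial values to distinct processes.
Give one of these values to all remaining processes, and put the latter in a last block of their own in every round.
The possible views of the former processes after $R$ immediate snapshot rounds form the $R$-fold chromatic subdivision of the simplex, and these subdivisions agree on common faces~\cite{HS99,Koz12}.
We obtain a subdivision of $\Delta_n(V)$.

Map each of its vertices to the value decided with that view.
The vertices of a simplex come from one execution, so this is a simplicial map to $\Delta_k(W)$.
A vertex that lies in $\sigma$ comes from an execution with all initial values in $\sigma$, so it is mapped into $\val(\sigma)$.
This is a solution map.
\end{proof}

\section{Two decision values}\label{sec:two}

\subsection{Range validity on trees}

A {\em tree model} of $\val$ consists of a finite tree $T$, a label in $W$ for each node, and a node $\pi(v)$ for each $v\in V$.
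We require, for all $u,v\in V$, possibly equal, that every node on the path from $\pi(u)$ to $\pi(v)$ has its label in $\val(\{u,v\})$.
Range validity has a tree model that is a path.

\begin{thm}\label{thm:tree}
For $n\geq3$, 2-set consensus under $\val$ is solvable in the rooted model if and only if $\val$ has a tree model.
In that case there is a tree model with at most $2|V|$ nodes, and the problem is solvable in $O(n\log (2|V|))$ rounds.
\end{thm}

\begin{proof}
Let $f$ be a solution map that is simplicial on a subdivision.
Since $n\geq3$, the complex $\Delta_n(V)$ is simply connected.
Hence $f$ lifts to a map $\tilde f$ into the universal cover of the graph $\Delta_2(W)$.
This cover is a tree; label its nodes by their projections and set $\pi(v)=\tilde f(v)$.
The image of the simplex $\{u,v\}$ under $\tilde f$ is connected, so it contains the path from $\pi(u)$ to $\pi(v)$.
All labels on this path therefore lie in $\val(\{u,v\})$.
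Keep the subtree spanned by $\pi(V)$, and suppress its nodes of degree two outside $\pi(V)$.
The result is a tree model with at most $2|V|$ nodes.

Conversely, take a tree model.
The same pruning reduces it to at most $2|V|$ nodes.
Give its edges unit length, and let $g(x)$ be the point of $T$ that minimizes $\sum_v x_v\operatorname{dist}(\cdot,\pi(v))^2$.
Barycenters in trees are unique, lie in the convex hull of the support, and are 1-Lipschitz for the Wasserstein distance~\cite{Stu03}.
Thus $g(x)$ lies in the subtree spanned by $\pi(\supp x)$, and
$$\operatorname{dist}(g(x),g(x'))\leq 2|V|^2\,\|x-x'\|_\infty \, .$$
Every node of that subtree is on a path between two nodes of $\pi(\supp x)$.
Composing $g$ with the labeling, extended linearly over the edges, therefore gives a solution map.
It satisfies~\eqref{eq:ell} with $\ell=O(\log(2|V|))$.
\end{proof}

\subsection{NP-completeness}

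\begin{thm}\label{thm:np}
For each $n\geq3$, the problem $\Solv(n,2)$ is NP-complete.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:tree}, a small tree model is a certificate.
For hardness, take a 3-SAT formula with $a$ clauses and $b$ variables, and set $N=a+b$.
Let $V$ consist of all literals and of new values $c_0,\dots,c_{N+1}$.
Each decision value has a {\em position}:
\begin{itemize}
\item there is one value at position $0$ and one at position $N+1$;
\item at position $j\in\{1,\dots,a\}$, there is a value $(j,\lambda)$ for each literal $\lambda$ of the $j$th clause;
\item at position $j=a+i$, there is a value $(j,\lambda)$ for each of the two literals $\lambda$ of the $i$th variable.
\end{itemize}
For a value $w$ at position $j$, let $L_w=\{c_i\mid i<j\}$ and $R_w=\{c_i\mid i>j\}$.
If $w=(j,\lambda)$, add $\lambda$ to $L_w$ when $j\leq a$, and to $R_w$ when $j>a$.
Define
$$\val(\sigma)=\{w\mid\sigma\not\subseteq L_w\text{ and }\sigma\not\subseteq R_w\} \, .$$
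This map is monotone.
It is nonempty, since the values at position $j$ are valid for $c_j$ and the value at position $0$ is valid for every literal.

Suppose that the formula has a satisfying assignment.
Let $T$ be the path with nodes $0,\dots,N+1$.
Place $c_j$ at node $j$, the true literals at node $0$, and the false ones at node $N+1$.
Label node $j$ by a value at position $j$, choosing a true literal for $1\leq j\leq a$ and the false literal for $a<j\leq N$.
If $w$ is the label of node $j$, then $L_w$ is placed strictly to its left and $R_w$ strictly to its right.
Hence this is a tree model.

Conversely, consider a tree model.
For $1\leq j\leq N$, let $z_j$ be the median of $\pi(c_{j-1})$, $\pi(c_j)$, and $\pi(c_{j+1})$.
Its label $w_j$ is valid for $\{c_{j-1},c_j\}$ and for $\{c_j,c_{j+1}\}$, so $w_j=(j,\lambda_j)$ for some literal~$\lambda_j$.
Since $w_j$ is not valid for any subset of $L_{w_j}$, the set $\pi(L_{w_j})$ lies in one component of $T-z_j$, which we call the left side of~$z_j$.
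Likewise, $\pi(R_{w_j})$ lies in one component, the right side.
The two sides differ because $z_j$ is on the path from $\pi(c_{j-1})$ to $\pi(c_{j+1})$.
Thus every $z_j$ is on the path from $\pi(c_0)$ to $\pi(c_{N+1})$.

For $j<j'$, the node $z_j$ is on the path from $\pi(c_{j-1})$ to $\pi(c_j)$, and so on the left side of~$z_{j'}$.
It follows that the left side of $z_j$ is disjoint from the right side of~$z_{j'}$.
In particular, $\lambda_j\neq\lambda_{j'}$ whenever $j\leq a<j'$.
The assignment that makes $\lambda_{a+1},\dots,\lambda_N$ false then makes $\lambda_1,\dots,\lambda_a$ true, and satisfies the formula.
\end{proof}

\section{At most $2k-2$ processes}\label{sec:few}

In this section, $k\geq3$ and $n\leq2k-2$.
We set $m=k-1$.
Then $\Delta_n(V)$ has dimension at most $2m-1$, and each complex $\Delta_k(\val(\sigma))$ is $(m-1)$-connected.

\subsection{A criterion in stable homotopy}

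Let $M$ be the boundary complex of the cyclic polytope in $\IR^{2n}$ with $\max(|V|,2n+1)$ vertices.
It is a triangulated sphere of dimension $d=2n-1$ in which any $n$ vertices span a simplex, and Gale's evenness condition lists its simplices in polynomial time~\cite{Zie95}.
We may thus regard $\Delta_n(V)$ as a subcomplex of~$M$.

For a simplex $\sigma$ of $\Delta_n(V)$, let $Y_\sigma=\Delta_k(\val(\sigma))$.
For every other simplex $\sigma$ of $M$, let $Y_\sigma$ be the cone over $\Delta_k(W)$.
Let $\sigma^*$ be the dual cell of $\sigma$: the subcomplex of the barycentric subdivision of $M$ spanned by the barycenters of the simplices containing~$\sigma$.
Define
$$E=\bigcup_{\sigma}\sigma^*\times Y_\sigma \, ,$$
and let $p:E\to M$ be the projection.
We write $\pi^s_d$ for the $d$th reduced stable homotopy group, so $\pi^s_d(M)=\IZ$.

\begin{thm}\label{thm:stable}
For $k\geq 3$ and $n\leq2k-2$, $k$-set consensus under $\val$ is solvable in the rooted model if and only if $p_*:\pi_d^s(E)\to\pi_d^s(M)$ is surjective.
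\end{thm}

The proof uses homotopy limits and colimits~\cite{BK72}.
A {\em diagram} $Z$ assigns a space or a spectrum $Z_\sigma$ to each simplex of $M$, with compatible maps $Z_\sigma\to Z_\rho$ for $\sigma\subseteq\rho$.
A {\em section} of a diagram of spaces is a family of maps $\sigma\to Z_\sigma$ that are compatible on faces.
The sections form the space $\holim Z$, and $\hocolim Z$ is glued together from the products $\sigma^*\times Z_\sigma$.
In particular, $\hocolim Y=E$.
Since a cone is contractible, $Y$ has a section if and only if there is a solution map.

We need the following form of Poincar\'e duality, where $\IS$ denotes the sphere spectrum.

\begin{lem}\label{lem:dual}
For diagrams $Z$ of spectra, there is an equivalence $\holim Z\simeq\Sigma^{-d}\hocolim Z$ that is natural in~$Z$.
\end{lem}

\begin{proof}
Let $F_\sigma$ be the diagram equal to $\IS$ on the simplices containing $\sigma$ and trivial elsewhere.
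Every diagram $Z$ is naturally the homotopy coend, over $\sigma$, of $F_\sigma\wedge Z_\sigma$.
As $M$ is finite, $\holim$ is a finite homotopy limit, so it commutes with homotopy colimits and smash products of spectra.
Hence $\holim Z$ is the homotopy coend of $(\holim F_\sigma)\wedge Z_\sigma$, whereas $\hocolim Z$ is that of $\IS\wedge Z_\sigma$.
It suffices to give equivalences $\holim F_\sigma\to\Sigma^{-d}\IS$ that are natural in~$\sigma$.

Let $M_\sigma$ be the subcomplex of the simplices that do not contain~$\sigma$.
Then $\holim F_\sigma$ is the spectrum of maps from $M/M_\sigma$ to~$\IS$.
The complex $M_\sigma$ is a deformation retract of $M$ minus the barycenter of $\sigma$, so it is contractible.
Let $M_+$ be $M$ with a disjoint base point, and fix a stable map $S^d\to M_+$ of degree one.
The composite $S^d\to M_+\to M/M_\sigma$ is a stable equivalence and is natural in~$\sigma$.
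Its dual is the required equivalence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Write $Q=\Omega^\infty\Sigma^\infty$.
Let $G_\sigma$ be the homotopy fiber of $Q((Y_\sigma)_+)\to Q(S^0)$ over the unit $1\in Q(S^0)$.
There is a natural map $Y_\sigma\to G_\sigma$.
After a choice of base point in $Y_\sigma$, it becomes the stabilization map $Y_\sigma\to Q(Y_\sigma)$.

For $\sigma$ in $\Delta_n(V)$, Freudenthal's theorem shows that this map is $(2m-1)$-connected, and $\dim\sigma\leq2m-1$.
For all other $\sigma$, both spaces are contractible.
By induction over the simplices, every section of $G$ is thus homotopic to one that comes from~$Y$.
So $Y$ has a section if and only if $G$ has one, that is, if and only if the class of the constant section $1$ lies in the image of
$$\pi_0\holim Q(Y_+)\longrightarrow\pi_0\holim Q(S^0) \, .$$

Apply Lemma~\ref{lem:dual} to the map of diagrams $\Sigma^\infty Y_+\to\IS$.
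It identifies the above homomorphism with $\pi_d^s(E_+)\to\pi_d^s(M_+)$, which is
$$p_*\oplus\mathrm{id}:\ \pi_d^s(E)\oplus\pi_d^s(S^0)\longrightarrow\IZ\oplus\pi_d^s(S^0) \, .$$
The group $\pi_d^s(S^0)$ is finite by Serre's theorem.
The class $1$ generates $\pi_0\holim Q(S^0)=[M,Q(S^0)]$ modulo torsion, so it corresponds to an element of the form $(\pm1,\theta)$.
This element is in the image if and only if $p_*$ is surjective.
\end{proof}

\subsection{A polynomial-time test}

\begin{thm}[\cite{CKMVW-poly}]\label{thm:ext}
Fix $r\geq2$.
Let $A\subseteq X$ and $Z$ be finite simplicial complexes, with $Z$ being $(r-1)$-connected and $\dim X\leq2r-1$.
One can decide in polynomial time whether a given simplicial map $A\to Z$ extends to a continuous map $X\to Z$.
\end{thm}

\begin{cor}\label{cor:poly}
For fixed $k\geq3$ and $n\leq2k-2$, the problem $\Solv(n,k)$ is decidable in polynomial time.
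\end{cor}

\begin{proof}
The space $E$ is a subcomplex of the product of two complexes of polynomial size and bounded dimension.
Hence we can triangulate $E$, with $p$ simplicial, and the mapping cone $C$ of $p$ in polynomial time.
The sequence $\pi_d^s(E)\to\pi_d^s(M)\to\pi_d^s(C)$ is exact, so $p_*$ is surjective if and only if the inclusion $M\to C$ is stably null-homotopic.

Let $r=d+2$.
The iterated suspension $\Sigma^rC$ is $(r-1)$-connected, and its homotopy group in degree $d+r=2r-2$ is stable.
It therefore remains to test whether $\Sigma^rM\to\Sigma^rC$ extends to the cone over $\Sigma^rM$.
This cone has dimension $2r-1$, so Theorem~\ref{thm:ext} applies.
\end{proof}

\section{Undecidability}\label{sec:undec}

We now let $k\geq3$ and $n\geq2k-1$, and again set $m=k-1\geq2$.
The idea is to single out two disjoint sets of $k$ decision values.
The signed number of places where the first set is decided, counted on various $m$-dimensional discs, gives a vector of integers~$x$.
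The second set gives a vector~$y$.
Agreement forbids the two sets to be decided together, and this imposes bilinear equations on $x$ and~$y$.

\subsection{Bilinear equations as cup products}

Consider systems of equations with integer coefficients of the form
\begin{equation}\label{eq:B}
B_l(x,y)=\sum_{i,j=0}^{r}b^l_{ij}\,x_iy_j=0 \qquad (l=1,\dots,s) \, .
\end{equation}
It is undecidable whether such a system has an integer solution with $x_0=y_0=1$ (compare~\cite[Lemma~2.1]{CKMVW-undec}).
Indeed, solvability of Diophantine equations is undecidable~\cite{Mat70}, and auxiliary unknowns turn any such equation into a quadratic system in unknowns $z_1,\dots,z_r$.
Replace $z_iz_j$ by $x_iy_j$, $z_i$ by $x_iy_0$, and $1$ by $x_0y_0$, and add the equations $x_iy_0-x_0y_i=0$.

Cohomology has integer coefficients in what follows.

\begin{lem}\label{lem:cup}
From a system~\eqref{eq:B}, one can compute a contractible simplicial complex $K$ of dimension at most $2m$ with subcomplexes $A_1,A_2,D_1,D_2$, and identifications $H^m(K,A_i)=\IZ^{r+1}$, that have the following properties.
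\begin{enumerate}
\item $D_1\subseteq A_2$ and $D_2\subseteq A_1$ are disjoint oriented $m$-discs, and $D_i\cap A_i=\partial D_i$.
\item For $x\in H^m(K,A_1)$ and $y\in H^m(K,A_2)$, we have $\langle x,D_1\rangle=x_0$ and $\langle y,D_2\rangle=y_0$.
\item The product $x\smile y\in H^{2m}(K,A_1\cup A_2)$ vanishes if and only if $(x,y)$ satisfies~\eqref{eq:B}.
\item Every class in $H^m(K,A_i)$ is the pull-back of the generator under a map $(K,A_i)\to(S^m,*)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $P_1$ and $P_2$ be triangulated wedges of $r+1$ spheres of dimension $m-1$, numbered from~$0$.
Then $H^{m-1}(P_i)=\IZ^{r+1}$.
Write each $B_l$ as a nonempty sum of terms $\pm x_iy_j$, and let $N_l$ be the connected sum of copies of $S^{m-1}\times S^{m-1}$, one for each term.
Pinch $N_l$ to the wedge of these copies.
Map the copy for $\pm x_iy_j$, with the corresponding sign as its degree, onto the product of the $i$th sphere of $P_1$ and the $j$th sphere of~$P_2$.
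This gives a map $(\varphi_1,\varphi_2):N_l\to P_1\times P_2$ with
\begin{equation}\label{eq:N}
\langle\varphi_1^*x\smile\varphi_2^*y,\,N_l\rangle=B_l(x,y) \, .
\end{equation}

Let $R$ be the disjoint union of $N_1,\dots,N_s$ and two $(m-1)$-spheres $C_1,C_2$.
On $C_i$, let $\varphi_i$ be a map of degree one onto sphere number $0$ of $P_i$, and let the other map be constant.
By simplicial approximation, there are simplicial maps $\varphi_i:R\to P_i$ on some subdivision of $R$ that satisfy~\eqref{eq:N} and these conditions on $C_1$ and $C_2$.
All these conditions can be checked, so exhaustive search finds such maps.

Let $A_i$ be the simplicial mapping cylinder of $\varphi_i$, and glue $A_1$ and $A_2$ along~$R$.
Then $A_1\cap A_2=R$, and $A_i$ deformation retracts to $P_i$ by a retraction that extends~$\varphi_i$.
Let $K$ be the cone over $A=A_1\cup A_2$.
Since $\dim R=2m-2$, we have $\dim K\leq2m$.
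The coboundary gives the identifications
$$\IZ^{r+1}=H^{m-1}(P_i)=H^{m-1}(A_i)\cong H^m(K,A_i) \, .$$

As $\varphi_2$ is constant on $C_1$, the part of $A_2$ over $C_1$ is a cone with base $C_1$.
Let $D_1$ be this disc, and define $D_2\subseteq A_1$ symmetrically.
Property~1 is clear.
Property~2 holds for the appropriate orientations, because $\partial D_i=C_i$.

For Property~3, represent $x$ and $y$ by $(m-1)$-cocycles on $A_1$ and $A_2$, and extend these to cochains $\alpha$ and $\beta$ on~$K$.
Then $x\smile y$ is the class of $\delta\alpha\smile\delta\beta=\delta(\alpha\smile\delta\beta)$.
Under the isomorphism $H^{2m-1}(A)\cong H^{2m}(K,A)$, it thus corresponds to the restriction of $\alpha\smile\delta\beta$ to~$A$.
This cochain vanishes on $A_2$ and equals $\pm\delta(\alpha\smile\beta)$ on~$A_1$.
Up to sign, its class is therefore the image of $\varphi_1^*x\smile\varphi_2^*y$ under the Mayer--Vietoris coboundary
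$$H^{2m-2}(R)\longrightarrow H^{2m-1}(A) \, .$$
Since $2m-2>m-1$, we have $H^{2m-2}(A_i)=0$, so this map is injective.
For the same reason, $H^{2m-2}(R)=\IZ^s$, with coordinates given by evaluation on $N_1,\dots,N_s$.
Property~3 now follows from~\eqref{eq:N}.

For Property~4, compose the retraction $A_i\to P_i$ with a map $P_i\to S^{m-1}$ that has the prescribed degree on each sphere.
Extend it to a map from $K$ to the $m$-disc, and collapse the boundary of the disc to a point.
\end{proof}

\subsection{The validity condition}

Let $W=\{o\}\cup\tau_1\cup\tau_2$ be a disjoint union with $|\tau_1|=|\tau_2|=k$, and let $Y=\Delta_k(W)$.
The subcomplex $S_i=\Delta_k(\{o\}\cup\tau_i)$ is the boundary of an $(m+1)$-simplex.
Thus $S_1$ and $S_2$ are $m$-spheres that meet only in~$o$.

After two barycentric subdivisions of $K$, each disc $D_i$ contains an $m$-simplex that is disjoint from its boundary.
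Map the vertices of this simplex bijectively to $\tau_i$, and all other vertices of $D_i$ to~$o$.
This defines a simplicial map $e_i:(D_i,\partial D_i)\to(S_i,o)$, and we orient $\tau_i$ and $S_i$ so that it has degree one.

Let $V$ be the vertex set of $K$.
For nonempty $\sigma\subseteq V$, let $\val(\sigma)$ be the largest subset of $W$ that satisfies the following constraints:
\begin{align*}
\val(\sigma)&\subseteq\{o\}\cup\tau_2 &&\text{if $\sigma$ is a simplex of $A_1$,}\\
\val(\sigma)&\subseteq\{o\}\cup\tau_1 &&\text{if $\sigma$ is a simplex of $A_2$,}\\
\val(\sigma)&\subseteq e_i(\sigma) &&\text{if $\sigma$ is a simplex of $D_i$.}
\end{align*}
This map is monotone, because the $A_i$ and $D_i$ are subcomplexes.
If $\sigma$ is a simplex of $D_i$, then Property~1 gives $\val(\sigma)=e_i(\sigma)$.
Otherwise $o\in\val(\sigma)$.
Hence $\val$ is a validity condition.

\begin{thm}\label{thm:undec}
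For $k\geq3$ and $n\geq2k-1$, $k$-set consensus under this condition is solvable in the rooted model if and only if~\eqref{eq:B} has an integer solution with $x_0=y_0=1$.
Consequently, $\Solv(n,k)$ is undecidable, even with only $2k+1$ decision values.
\end{thm}

\begin{proof}
Since $n-1\geq2m$, the complex $K$ is a subcomplex of $\Delta_n(V)$.
Let $u_1\in H^m(Y,S_2)$ and $u_2\in H^m(Y,S_1)$ be the classes of the cochains dual to the simplices $\tau_1$ and~$\tau_2$.
As $Y$ has dimension $m$, these cochains are cocycles and $u_1\smile u_2=0$.

Suppose that $f$ is a solution map.
Then $f(A_1)\subseteq S_2$ and $f(A_2)\subseteq S_1$, so we may set
$$x=f^*u_1\in H^m(K,A_1)\, ,\qquad y=f^*u_2\in H^m(K,A_2) \, .$$
We have $x\smile y=0$, so $(x,y)$ satisfies~\eqref{eq:B} by Property~3.
The map $f$ sends each simplex $\sigma$ of $D_i$ into $e_i(\sigma)$.
On $D_i$, it is therefore linearly homotopic to $e_i$ relative to the boundary.
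Property~2 gives $x_0=y_0=1$.

Conversely, let $(x,y)$ be a solution with $x_0=y_0=1$.
By Property~4, there are maps $g_i:(K,A_i)\to(S_i,o)$ that pull back the generators to $x$ and~$y$.
By Property~2, $g_i$ has degree one on $D_i$, so it is homotopic there to $e_i$ relative to $\partial D_i$.
By homotopy extension, we may assume that $g_i=e_i$ on~$D_i$.

The map $g=(g_1,g_2):K\to S_1\times S_2$ sends $A=A_1\cup A_2$ into the wedge $S_1\vee S_2$.
The product is obtained from this simply connected wedge by attaching a single cell of dimension~$2m$.
Hence the pair $(S_1\times S_2,\,S_1\vee S_2)$ is $(2m-1)$-connected, and its homotopy group in degree $2m$ is~$\IZ$.
We can thus deform $g$, relative to $A$, so that it sends the $(2m-1)$-skeleton of $K$ into the wedge.
The $2m$-simplices of $K$ then define an integer cochain, the obstruction to deforming all of $K$ into the wedge.
Its class is the pull-back of the generator of $H^{2m}(S_1\times S_2,\,S_1\vee S_2)$, which is $\pm\, x\smile y=0$.
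By obstruction theory~\cite{Hu59}, $g$ is homotopic relative to $A$ to a map
$$f:K\to S_1\vee S_2=S_1\cup S_2\subseteq Y \, .$$

This map equals $g_2$ on $A_1$ and $g_1$ on $A_2$.
It therefore sends $A_1$ into $S_2$ and $A_2$ into $S_1$, and it equals $e_i$ on~$D_i$.
So it satisfies all constraints on the simplices of~$K$.
Finally, $K$ is contractible and hence a retract of $\Delta_n(V)$.
Since $\val(\sigma)=W$ for every $\sigma$ outside $K$, the composition of $f$ with a retraction is a solution map.
\end{proof}

The equations were needed only on the $2m$-simplices of $K$, and the retraction can be chosen to be cellular.
Starting from arbitrary vectors with $x_0=y_0=1$, the second half of the proof thus gives a solution map on $\Delta_{2k-2}(V)$.
All these instances are therefore solvable by $2k-2$ processes.
For example, the single equation $x_0y_0=0$ yields a condition under which 3-set consensus is solvable by four processes but not by five.

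\section{Intermediate conditions and asynchronous systems}\label{sec:cons}

\subsection{Proof of the trichotomy}

It remains to show that intermediate conditions are as hard as general ones.
Given $\val$, with $V$ and $W$ disjoint, define an intermediate condition on $V'=V\cup W$ by
$$\val'(\sigma)=\begin{cases}\sigma&\text{if }|\sigma|=1,\\ \sigma\cup\val(\sigma)&\text{if }|\sigma|\geq2\text{ and }\sigma\subseteq V,\\ V'&\text{otherwise.}\end{cases}$$

\begin{lem}\label{lem:inter}
For $k\geq2$, $n$ processes can solve $k$-set consensus in the rooted model under $\val'$ if and only if they can do so under $\val$.
\end{lem}

\begin{proof}
An algorithm for $\val'$ gives one for $\val$: replace each decision $v\in V$ by a fixed element of $\val(\{v\})$.

Conversely, let $f$ be a solution map for $\val$.
Choose a map $\rho:V'\to V$ that is the identity on $V$, extend it linearly, and set $h=f\circ\rho$.
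For $x\in\Delta_n(V')$, let $\gamma(x)$ be the probability vector proportional to $\big(\max(0,\,x_u-\tfrac12\max_vx_v)\big)_{u\in V'}$.
The map $\gamma$ is continuous, does not enlarge supports, and sends the set $\{x_u\geq2/3\}$ to the vertex~$u$.

For each $u\in V'$, choose a path $\beta_u$ from $h(u)$ to $u$ in $\Delta_k\big(\{u\}\cup\val(\{\rho(u)\})\big)$.
This complex is connected because $k\geq2$.
Set $f'(x)=\beta_u(3x_u-2)$ if $x_u\geq2/3$ for some $u$, and $f'(x)=h(\gamma(x))$ otherwise.
Then $f'$ is continuous and fixes every vertex.
If $\supp x\subseteq V$, then $f'(x)$ is supported on $\supp x\cup\val(\supp x)$.
Hence $f'$ is a solution map for $\val'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n\leq k$, each process can decide any value that is valid for its own initial value.
If $k=1$ and $n\geq2$, a solution map goes from a connected space to a discrete one.
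It exists if and only if the sets $\val(\{v\})$ have a common element.
Together with Corollary~\ref{cor:poly}, this proves the first statement.
The other two are Theorems~\ref{thm:np} and~\ref{thm:undec}.
For fixed $n$, the table of $\val'$ is computable in polynomial time, so Lemma~\ref{lem:inter} transfers both to intermediate conditions.
\end{proof}

\subsection{Decision times and crash failures}

For $k=2$, Theorem~\ref{thm:tree} solves every solvable instance in a number of rounds that is logarithmic in the number of initial values.
Nothing of this kind holds for larger~$k$.

\begin{cor}
Fix $k\geq3$ and $n\geq2k-1$.
There is no computable function $b$ such that every intermediate condition under which $k$-set consensus is solvable in the rooted model admits an algorithm that decides within $b(|V|)$ rounds.
\end{cor}

\begin{proof}
After a given number of rounds there are finitely many views, and so finitely many decision rules to try.
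Such a function would thus decide $\Solv(n,k)$ on intermediate conditions.
\end{proof}

Finally, consider asynchronous systems of $n$ processes in which at most $t<n$ processes crash, and in which Termination is required of the correct processes.
In read/write shared memory, a colorless task is solvable if and only if there is a continuous map from the $t$-skeleton of its input complex to its output complex that respects the task specification~\cite{HR97,HKR13}.
The same holds in message passing when $t<n/2$, by the simulation of registers in~\cite{ABD95}.
For $k$-set consensus under $\val$, such a map is precisely a solution map on $\Delta_{t+1}(V)$.
By Proposition~\ref{prop:maps}, the question is therefore $\Solv(t+1,k)$.

\begin{cor}
Fix $k$, $t$, and $n$, and consider asynchronous read/write shared memory with $t<n$ crashes, or asynchronous message passing with $t<n/2$ crashes.
Whether $k$-set consensus is solvable under a given validity condition is decidable in polynomial time if $k=1$ or $t\leq2k-3$, NP-complete if $k=2$ and $t\geq2$, and undecidable if $k\geq3$ and $t\geq2k-2$.
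\end{cor}

\end{document}
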